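# Multilevel Diffusion from a Few Pixels: Infinite-Dimensional Diffusion Models Generalize from Logarithmic Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score-based diffusion models (SBDMs) are posed on function spaces in the hope that a model trained on coarse images can generate fine ones. Existing guarantees cover this only when the unseen scales are negligible. This paper proves that those scales can be learned. We assume a Lipschitz condition on the score and observe each training image only at $k$ random pixels. At any fixed early stopping time, $k=O(\log(1/\varepsilon))$ pixels suffice for Wasserstein error $\varepsilon$, whatever the output resolution. For total variation error $\varepsilon$ at resolution $n$, $k=O(\log(n/\varepsilon))$ pixels suffice. The orders $\log(1/\varepsilon)$ and $\log n$ are optimal, and so is the number $n^{\Theta(\log n)}$ of such training images. With $O(\log^3(n/\varepsilon))$ pixels, denoising score matching finds the model in quasi-polynomial time. The main tool is a dimension-free unique continuation inequality, which bounds the difference of two scores at low noise by their difference at high noise.

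## 1 Introduction

Score-based diffusion models generate data by reversing a noising process [1]. Function space versions were developed in [2, 3, 4]. Hagemann, Mildenberger, Ruthotto, Steidl and Yang [2] set the goal of training at one resolution and generating at a higher one, and they report experiments in which this works.

Their multilevel estimate [2, Theorem 3.8] bounds the fine-level error by the coarse training loss plus the part of the score that the coarse level misses. It is therefore informative once the training resolution already resolves the data. It leaves open whether coarse observations can determine fine-scale structure, and how coarse they may be.

In this paper, we answer both questions for images observed at random pixel positions. The training resolution can be exponentially smaller than the output resolution, and no smaller. No single image can be reconstructed from so few pixels, but the distribution can.

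**Contributions and main results.** We assume that the score minus the score of the latent Gaussian has Lipschitz constant at most $Le^{-t}$ at time $t$, or a slightly weaker condition (Assumption 2.1). We assume no stationarity, locality, parametric form or low intrinsic dimension. For fixed $L$ and early stopping time $\delta$, we prove the following.

1. *Determination.* Two such laws on a Hilbert space with the same $k$-point functions are at Wasserstein distance at most $C\sqrt{\operatorname{tr}Q}\,e^{-ck}$ at time $\delta$, where $Q$ is the noise covariance (Theorem 3.6).
2. *Learning.* Observing $O(\log(1/\varepsilon))$ pixels per image suffices for Wasserstein error $\varepsilon$ at every resolution. Observing $O(\log(n/\varepsilon))$ pixels suffices for total variation error $\varepsilon$ at resolution $n$ (Theorem 4.1).
3. *Training.* With $O(\log^3(n/\varepsilon))$ pixels per image, the full-resolution denoising loss can be minimized in quasi-polynomial time (Theorem 4.3).
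4. *Optimality.* The orders $\log(1/\varepsilon)$ and $\log n$, and the sample size $n^{\Theta(\log n)}$, cannot be improved, even for strongly log-concave data (Theorem 5.1).

The idea is that $k$ pixels reveal the moments up to degree $k$. Equal moments force two denoisers to agree to order $k$ at signal-to-noise ratio zero. A Taylor expansion uses this only up to a ratio of about $1/n$. We show that the order of vanishing is almost monotone, with constants independent of $n$, which carries the agreement to every fixed noise level (Theorem 3.3).

**Related work.** Wasserstein bounds on Hilbert spaces under Lipschitz assumptions appear in [2, 3], and the number of score evaluations needed for sampling is settled in [5]. These results start from an accurate score. Gatmiry, Kelner and Lee [6] learn Gaussian mixtures in quasi-polynomial time by piecewise polynomial score regression. The paper [7] studies learning under a bound on posterior covariances that is close to our assumption. Both use complete samples.

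Generative models are trained on incomplete data in [8, 9]. The recovery guarantee in [8] for missing pixels requires that a complete image is seen with positive probability. Two random points per function determine a Gaussian law [10], and finite mixtures of product laws can be learned from short samples [11]. To our knowledge, no comparable result was known for a nonparametric class such as ours.

Comparing Gaussian convolutions through moments is a standard technique [12, 13], which we use in Lemma 3.4. On its own, it needs order $n$ moments at constant noise. Our continuation argument adapts logarithmic convexity [14] and the parabolic frequency function [15]. Klartag and Putterman [16] proved a monotonicity of this type for conditional expectations under a log-concave law. We apply it to the nonlinear equation for the difference of two denoisers, without log-concavity.

Dimension-free polynomial approximation is studied in [17, 18, 19]. Our auxiliary Lemma A.1 is closely related to the approximation theorem of [19] for strongly log-concave laws. Polynomials adapted to a Poincaré inequality, as in Appendix A, were used in [20].

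Section 2 fixes the setting. Section 3 proves the continuation inequality and its infinite-dimensional consequence. Section 4 gives the learning procedures, Section 5 the lower bounds, and Section 6 the remaining questions.

## 2 Finite-dimensional Score-Based Diffusion Models

### 2.1 Forward process and denoiser

Let $\Omega$ be a probability space such that $H=L^2(\Omega)$ is separable, for instance a rectangle with normalized Lebesgue measure. Let $Q$ be an injective trace class covariance operator with eigenvalues $\lambda_i$ and bounded orthonormal eigenfunctions $e_i$. The forward process is
$$dX_t=-\tfrac12X_t\,dt+dW^Q_t,\qquad X_0\sim\mu .$$
Other schedules are time changes of this one. We write $\mu_t$ for the law of $X_t$, and $\mu_t^n$ for the law of its projection $X^n_t$ onto $H_n=\operatorname{span}\{e_1,\dots,e_n\}$. The restriction of $Q$ to $H_n$ is $Q_n$, and $\mu^n=\mu^n_0$.

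The *pixel case* is $\Omega=\{1,\dots,n\}$ with the uniform measure, $e_i=\sqrt n\,1_{\{i\}}$ and $\lambda_i=1/n$. Then $\operatorname{tr}Q=1$, the noise is standard white noise, and $\|\cdot\|$ is the root mean square over pixels.

We fix an early stopping time $\delta\in(0,\frac12]$ and set $S=(e^\delta-1)^{-1}\in[1,1/\delta]$. A Wasserstein or total variation bound at time $\delta$ extends to the path measures on $[\delta,\infty)$, by driving both processes with the same noise. We therefore state all bounds at time $\delta$.

We identify $\mu^n$ with the law of
$$V=\big(\lambda_i^{-1/2}\langle X_0,e_i\rangle\big)_{i\le n}\in\mathbb R^n .$$
With $\Gamma=\operatorname{diag}(\sqrt{\lambda_1},\dots,\sqrt{\lambda_n})$, we have $\|X_0^n\|=|\Gamma V|$. Here $|\cdot|$ is the Euclidean norm, also for matrices and tensors.

Let $Y_s=sV+W_s$, where $W$ is an independent standard Brownian motion, and let $(\mathcal F_s)$ be the filtration of $Y$. In the coordinates above, $X^n_t$ has the law of $Y_s/\sqrt{s(1+s)}$, where $s=(e^t-1)^{-1}$ is the signal-to-noise ratio. Define
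$$Z(s,y)=\mathbb E\,e^{\langle y,V\rangle-s|V|^2/2},\qquad m=\nabla\log Z,\qquad \Sigma=\nabla^2\log Z .$$
The *denoiser* $m(s,y)$ and the matrix $\Sigma(s,y)$ are the mean and covariance of $V$ given $Y_s=y$. The score in these coordinates is
$$-(1+s)x+\sqrt{s(1+s)}\;m\big(s,\sqrt{s(1+s)}\,x\big).\tag{2.1}$$

We use the following standard facts on stochastic localization, see [21]. The process $Y$ is Markov and solves the reverse SDE
$$dY_s=m(s,Y_s)\,ds+dB_s,\qquad Y_0=0,\tag{2.2}$$
for a Brownian motion $B$. Given $Y_s=y$, the vector $Y_{s+\tau}$ has density proportional to
$$y'\mapsto e^{-|y'-y|^2/(2\tau)}Z(s+\tau,y'),\tag{2.3}$$
with mean $y+\tau m(s,y)$ and covariance $\tau\,\mathrm{Id}+\tau^2\Sigma(s,y)$. This is an exponential family with parameter $y/\tau$. Finally, differentiating $\partial_sZ=-\frac12\Delta Z$ gives
$$\mathcal Dm=0,\qquad \mathcal D\Sigma=-\Sigma^2,\qquad\text{where }\ \mathcal D=\partial_s+m\cdot\nabla+\tfrac12\Delta .\tag{2.4}$$

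### 2.2 The Lipschitz assumption

For $L\ge0$, set
$$\ell(s)=\frac1{1+s}+\frac L{(1+s)^2},\qquad \ell_0=1+L,\qquad K(s)=\exp\int_0^s\ell\le e^L(1+s).$$

**Assumption 2.1.** The law of $V$ belongs to the class $\mathcal C(L,S,\Gamma)$ of laws on $\mathbb R^n$ with
$$\|\Gamma\,\Sigma(s,y)\,\Gamma^{-1}\|_{\rm op}\le\ell(s)\qquad\text{for all }0<s\le5S,\ y\in\mathbb R^n .$$

Let $p^n_t$ be the density of $\mu^n_t$ on $H_n$. By (2.1), the assumption holds if $x\mapsto Q_n\nabla\log p_t^n(x)+x$ is $Le^{-t}$-Lipschitz in the norm of $H$ for all $t\ge\delta/5$. This is a uniform Lipschitz condition of the kind used in [2], imposed on the true score and with a prescribed decay for large $t$.

The symmetric matrix $\Sigma$ is similar to $\Gamma\Sigma\Gamma^{-1}$. Hence $0\preceq\Sigma\preceq\ell\,\mathrm{Id}$, that is, $\mathcal C(L,S,\Gamma)\subset\mathcal C(L,S,\mathrm{Id})$. In particular, the law of $V$ given $Y_s=y$ is sub-Gaussian with variance proxy $\ell_0$. Letting $s\to0$ gives the same for $V$, so
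$$\mathbb E|V-\mathbb EV|^j\le(Cnj)^{j/2},\qquad j\ge1 .\tag{2.5}$$
Unless stated otherwise, $C,c,C_0,C_1$ denote positive constants that depend only on $L$.

**Example 2.2.**

(i) In the pixel case, every $\alpha$-strongly log-concave law with $\alpha\le1$ satisfies the assumption with $L=1/\alpha-1$, for all $S$. Indeed, $\Sigma\preceq(\alpha+s)^{-1}\mathrm{Id}$ by the Brascamp–Lieb inequality.

(ii) In the pixel case, any bound $\|\Sigma\|_{\rm op}\le L'$ gives $L=L'(1+5S)^2$. This covers laws on $\{-1,1\}^n$ whose covariance is bounded under all external fields.

(iii) Let $\mu\propto e^{-\Phi}\mathcal N(0,Q)$ on $H$, where $\Phi$ has bounded gradient and Hessian. The density of $\mu_t^n$ relative to $\mathcal N(0,Q_n)$ is proportional to $\mathbb E\,e^{-\Phi(e^{-t/2}x+\zeta)}$ for a Gaussian $\zeta$. Differentiating its logarithm twice gives $L=\|Q\|_{\rm op}(\sup\|\nabla^2\Phi\|_{\rm op}+\sup\|\nabla\Phi\|^2)$, for all $n$ and $S$.

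### 2.3 Motivation for random pixel positions

A fixed projection cannot reveal the modes that it discards. The law $\mathcal N(0,Q)$, and the Gaussian obtained by halving all variances beyond level $n_0$, both satisfy Assumption 2.1 and agree on $H_{n_0}$. We therefore let the coarse grid change from image to image.

**Definition 2.3.** A *$k$-pixel sample* of $\mu$ is $(u_a,X_0(u_a))_{a\le k}$, where $X_0\sim\mu$ and the points $u_1,\dots,u_k$ are drawn from $\Omega$, all independently.

Some assumption on $\mu$ is also needed. Linear codes of small rate give laws on $\{-1,1\}^n$ that are far from uniform, although any $cn$ of their coordinates are uniform.

## 3 Unique Continuation for Score-Based Diffusion Models on Hilbert Spaces

We first work in $\mathbb R^n$, with constants independent of $n$, and pass to the limit in Section 3.3. Superscripts indicate the law that defines $m$ and $\Sigma$. Expectations of functions of $(s,y)$ are taken at $(s,Y_s)$. Unless marked otherwise, $Y$, $\Sigma$ and $\mathcal D$ belong to $\mu$.

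### 3.1 The frequency function

**Lemma 3.1 (Frequency inequality).** Let $\mu\in\mathcal C(L,S,\mathrm{Id})$, $T\le2S$ and $a\in\{0,1\}$. Let $u:(0,T)\times\mathbb R^n\to\mathbb R^q$ be a smooth solution of $\mathcal Du=-Au$, where $A$ is a smooth matrix field with
$$\|A\|_{\rm op}\le a\ell,\qquad \sum_{j}|(\partial_jA)z|^2\le18a\,\ell^3|z|^2\quad(z\in\mathbb R^q).\tag{3.1}$$
Assume that on each compact time interval, $(|u|^2+|\nabla u|^2+|\nabla^2u|^2)(s,Y_s)\le\mathbb E[G\mid\mathcal F_s]$ for some integrable $G$. Put $\mathcal E=\mathbb E|u|^2$ and $J=\mathbb E|\nabla u|^2$. Then
$$|\mathcal E'-J|\le2a\ell\,\mathcal E,\tag{3.2}$$
and wherever $\mathcal E>0$, the frequency $F=sJ/\mathcal E$ satisfies
$$F'\ge-(1+4a)\ell F-9a\,\ell^{3/2}\sqrt{sF}.\tag{3.3}$$

*Proof.* 1. Differentiating the equation gives
$$\mathcal D\nabla u=-(\nabla u)\Sigma-A\nabla u-(\nabla A)u,$$
where $(\nabla A)u$ has columns $(\partial_jA)u$. Apply Itô's formula along (2.2) and take expectations. The domination by $\mathbb E[G\mid\mathcal F_s]$ provides the uniform integrability needed to remove localization. With $J_\Sigma=\mathbb E\operatorname{tr}(\nabla u\,\Sigma\,\nabla u^\top)\in[0,\ell J]$, we obtain
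$$\mathcal E'=J-2\,\mathbb E\langle u,Au\rangle,\qquad J'=\mathbb E|\nabla^2u|^2-2J_\Sigma-2\,\mathbb E\langle\nabla u,\,A\nabla u+(\nabla A)u\rangle .$$
The first identity gives (3.2).

2. By (2.3), the density $p$ of $Y_s$ satisfies $-\nabla^2\log p=s^{-1}\mathrm{Id}-\Sigma$. Let $\mathcal L=\Delta+\nabla\log p\cdot\nabla$. For compactly supported $u$, integration by parts gives $J=-\mathbb E\langle u,\mathcal Lu\rangle$ and Bochner's identity
$$\mathbb E|\mathcal Lu|^2=\mathbb E|\nabla^2u|^2+J/s-J_\Sigma .$$
By Cauchy–Schwarz,
$$J^2\le\mathcal E\,\big(\mathbb E|\nabla^2u|^2+J/s-J_\Sigma\big).$$
Both sides are continuous in the norm of $H^2(p)$, so a cutoff extends this inequality to our $u$.

3. Combining the two steps with (3.1) yields
$$J'\ge\frac{J^2}{\mathcal E}-\frac Js-(1+2a)\ell J-9a\,\ell^{3/2}\sqrt{\mathcal EJ}.$$
Insert this and $\mathcal E'\le J+2a\ell\mathcal E$ into $F'=J/\mathcal E+sJ'/\mathcal E-sJ\mathcal E'/\mathcal E^2$. The terms $J/\mathcal E$ and $sJ^2/\mathcal E^2$ cancel, which leaves (3.3). ∎

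The derivative bound in (3.1) costs no further assumption, since it follows from the Lipschitz bound.

**Lemma 3.2.** If $\nu\in\mathcal C(L,S,\Gamma)$, then $A=\Gamma\Sigma^\nu\Gamma^{-1}$ satisfies (3.1) with $a=1$ for $s\le2S$.

*Proof.* Write $\mathbb E_y$ for the expectation under the process of $\nu$ given $Y_s=y$. Let $\ell=\ell(s)$ and $d=1/\ell$, so that $s+d\le2s+1\le5S$. By (2.4) for $\nu$,
$$A(s,y)z=\mathbb E_y[A(s+d,Y_{s+d})z]+\int_0^d\mathbb E_y[A(s+\tau,Y_{s+\tau})^2z]\,d\tau .$$
For a bounded vector function $\Psi$, (2.3) gives
$$\nabla_y\mathbb E_y\Psi(Y_{s+\tau})=\tau^{-1}\operatorname{Cov}_y\big(\Psi(Y_{s+\tau}),Y_{s+\tau}\big).$$
For $\tau\le d$, the covariance of $Y_{s+\tau}$ is at most $2\tau\,\mathrm{Id}$. Cauchy–Schwarz for each component of $\Psi$ then gives $|\nabla_y\mathbb E_y\Psi|\le\sqrt{2/\tau}\,\sup|\Psi|$. Therefore
$$|\nabla(Az)|\le\big(\ell\sqrt{2/d}+2\ell^2\sqrt{2d}\big)|z|=3\sqrt2\,\ell^{3/2}|z| .\qquad∎$$

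### 3.2 From high noise to low noise

For two laws $\mu,\nu$, define
$$\mathcal E_\Gamma(s)=\mathbb E\big|\Gamma(m^\mu-m^\nu)(s,Y_s)\big|^2 .$$
By (2.1), $s(1+s)\,\mathcal E_\Gamma(s)$ is the score matching error in the norm of $H$ when the score of $\nu$ is used for data from $\mu$.

**Theorem 3.3 (Continuation across noise levels).** Let $\mu,\nu\in\mathcal C(L,S,\Gamma)$ have means at Euclidean distance at most $1$. Then, for every $s_0\in(0,S]$,
$$\mathcal E_\Gamma(S)\le\bar{\mathcal E}\left(\frac{\mathcal E_\Gamma(s_0)}{\bar{\mathcal E}}\right)^{\theta},\qquad \bar{\mathcal E}=C\operatorname{tr}\Gamma^2,\qquad \theta=\frac1{1+CS^5\log(S/s_0)},$$
with $C\ge1$. Moreover,
$$\mathcal E_\Gamma(s)\le K(s')^2\,\mathcal E_\Gamma(s')\qquad\text{for }0<s\le s'\le2S.\tag{3.4}$$

*Proof.* 1. Let $w=m^\mu-m^\nu$. By (2.4), $\mathcal Dm^\mu=0$ and $\mathcal Dm^\nu=(w\cdot\nabla)m^\nu=\Sigma^\nu w$. So $u=\Gamma w$ solves $\mathcal Du=-Au$ with $A=\Gamma\Sigma^\nu\Gamma^{-1}$. By the assumption and Lemma 3.2, applied to both laws, $u$ has bounded first and second derivatives. Thus Lemma 3.1 applies with $a=1$ and $\mathcal E=\mathcal E_\Gamma$.

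Inequality (3.2) gives $\mathcal E'\ge-2\ell\mathcal E$, hence (3.4). Since $s\ell(s)\le\ell_0$, it also gives
$$|s(\log\mathcal E)'-F|\le2\ell_0\qquad\text{where }\mathcal E>0.\tag{3.5}$$

2. We bound $\mathcal E$ a priori. Let $V'\sim\nu$ be independent of $(V,W)$, and let $Y'_s=sV'+W_s$. Since $m^\mu$ is a conditional expectation,
$$\sqrt{\mathcal E(s)}\le\|\Gamma(V-m^\nu(s,Y_s))\|_{L^2}\le(1+s\ell)\,\|\Gamma(V-V')\|_{L^2}+\|\Gamma(V'-m^\nu(s,Y_s'))\|_{L^2}.$$
The covariances of $V$, of $V'$, and of $V'$ given $Y_s'$ are at most $\ell_0\,\mathrm{Id}$. Hence $\mathcal E(s)\le C\operatorname{tr}\Gamma^2$.

3. We may assume $\mathcal E(S)>0$. By (3.4), the set where $\mathcal E>0$ is an interval $(s_1,2S]$ with $s_1<S$. On it, (3.3) gives
$$\big(K^{5/2}\sqrt{1+F}\big)'\ge-\tfrac92K^{5/2}\ell^{3/2}\sqrt s\ge-C(1+s)^{3/2}.$$
Integrating, we obtain the almost monotonicity
$$1+F(s)\le CS^5\,(1+F(s')),\qquad s_1<s\le s'<2S .\tag{3.6}$$

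4. Let $F_*=\inf_{[S,2S)}(1+F)$. Integrating (3.5) over $[S,2S]$ gives
$$\log\frac{\mathcal E(2S)}{\mathcal E(S)}\ge(F_*-1-2\ell_0)\log2 .$$
By step 2, a suitable constant in $\bar{\mathcal E}$ ensures that $x:=\log(\bar{\mathcal E}/\mathcal E(S))\ge F_*\log2$. For $s_1<s_0\le S$, (3.5) and (3.6) now give
$$\log\frac{\mathcal E(S)}{\mathcal E(s_0)}\le CS^5\,x\,\log\frac S{s_0}.$$
If $s_1>0$, the left side would tend to infinity as $s_0\downarrow s_1$, so $s_1=0$. Adding $x$ to both sides gives $\log(\bar{\mathcal E}/\mathcal E(s_0))\le x/\theta$, which is the claim. ∎

### 3.3 From $k$-point functions to the law

At very high noise, the error is controlled by moments, as in [12, 13].

**Lemma 3.4.** Let $\nu$ be a centered law on $\mathbb R^n$, let $\sigma$ be a finite signed measure, and let $\rho>0$ satisfy $\sum_j\rho^j(\int|x|^jd|\sigma|)^2/j!<\infty$. Let $q$ and $f$ be the densities obtained from $\nu$ and $\sigma$ by scaling with $\sqrt\rho$ and convolving with $\mathcal N(0,\mathrm{Id})$. Then
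$$\int\frac{f^2}q\le\exp\Big(\frac\rho2\int|x|^2d\nu\Big)\sum_{j\ge0}\frac{\rho^j}{j!}\Big|\int x^{\otimes j}d\sigma\Big|^2 .$$

*Proof.* Let $\gamma$ be the standard Gaussian density. Jensen's inequality gives
$$\frac{q(z)}{\gamma(z)}=\int e^{\sqrt\rho\langle z,x\rangle-\rho|x|^2/2}d\nu(x)\ge\exp\Big(-\frac\rho2\int|x|^2d\nu\Big).$$
By Fubini's theorem, $\int f^2/\gamma=\iint e^{\rho\langle x,x'\rangle}d\sigma(x)\,d\sigma(x')$. Expanding the exponential finishes the proof. ∎

**Theorem 3.5 (Stability under moment matching).** There is a constant $C_0$ with the following property. Let $\mu,\nu\in\mathcal C(L,S,\Gamma)$, let $\beta\ge\max\{n,|\mathbb E_\mu V|\}$, and put $\Lambda=C_0\beta S$. Suppose that for some $k\ge1$,
$$\big|\mathbb E_\mu V^{\otimes j}-\mathbb E_\nu V^{\otimes j}\big|\le \Lambda^{-2k},\qquad j=1,\dots,k .\tag{3.7}$$
Then, with $W_2$ taken in the norm $|\Gamma\cdot|$,
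$$\sup_{s\le S}\mathcal E_\Gamma(s)\le CS^2\operatorname{tr}\Gamma^2\,e^{-ck/S^5},\tag{3.8}$$
$$W_2^2(\mu_\delta,\nu_\delta)\le CS^4\operatorname{tr}\Gamma^2\,e^{-ck/S^5},\qquad \mathrm{KL}(\mu_\delta\,\|\,\nu_\delta)\le CS^3\,n\,e^{-ck/S^5}.\tag{3.9}$$

*Proof.* We use the mismatched estimation formula [22],
$$\mathrm{KL}\big(\operatorname{Law}Y^\mu_s\,\|\,\operatorname{Law}Y^\nu_s\big)=\frac12\int_0^s\mathcal E_{\rm Id}(s')\,ds'.\tag{3.10}$$

1. Translate both laws so that $\nu$ is centered. This does not change the quantities in (3.8) and (3.9). The differences in (3.7) become at most $(2+\beta)^k\Lambda^{-2k}\le \Lambda^{-k}$. By (2.5), the signed measure $\sigma=\mu-\nu$ satisfies $(\int|x|^jd|\sigma|)^2\le(C_1n)^jj!$ for $j\ge1$.

2. Let $s_0=\Lambda^{-2}$ and $\rho=2s_0$. For large $C_0$, we have $C_1n\rho\le1/\Lambda\le\frac12$. Since $\mathrm{KL}\le\chi^2$, Lemma 3.4 bounds the left side of (3.10) at $s=\rho$ by
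$$C\Big(\rho \Lambda^{-2k}+\sum_{j>k}(C_1n\rho)^j\Big)\le Cn\rho\,\Lambda^{-k}.$$
By (3.4), the right side is at least $c\,s_0\,\mathcal E_{\rm Id}(s_0)$. Enlarging $C_0$, we get $\mathcal E_{\rm Id}(s_0)\le \Lambda^{1-k}$. Consequently $\mathcal E_\Gamma(s_0)\le\bar{\mathcal E}\,\Lambda^{1-k}$.

3. Since $S/s_0\le \Lambda^3$, the exponent in Theorem 3.3 satisfies $\theta\ge c/(S^5\log \Lambda)$. Therefore
$$\mathcal E_\Gamma(S)\le\bar{\mathcal E}\,\Lambda^{-(k-1)\theta}\le\bar{\mathcal E}\,e^{-c(k-1)/S^5}.$$
The factor $\log\Lambda$, and with it the dimension, has cancelled. Now (3.4) gives (3.8).

4. The entropy bound follows from (3.10) and from (3.8) with $\Gamma=\mathrm{Id}$. For the Wasserstein bound, solve (2.2) for $\mu$ and $\nu$ with the same Brownian motion. Since $m^\nu(s,\cdot)$ is $\ell(s)$-Lipschitz in the norm $|\Gamma\cdot|$, Gronwall's lemma yields
$$|\Gamma(Y^\mu_S-Y^\nu_S)|\le K(S)\int_0^S\big|\Gamma(m^\mu-m^\nu)(s,Y_s^\mu)\big|\,ds .$$
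Divide by $\sqrt{S(1+S)}$, take $L^2$ norms and apply (3.8). ∎

The *$k$-point functions* of a law on $H$ are the functions $(u_1,\dots,u_j)\mapsto\mathbb E[X_0(u_1)\cdots X_0(u_j)]$ in $L^2(\Omega^j)$, for $j\le k$.

**Theorem 3.6 (Determination in infinite dimensions).** Let $k\ge2$. Let $\mu,\nu$ be laws on $H$ with finite $k$-th moments that satisfy Assumption 2.1 at every level $n$, with the same $L$. If their $k$-point functions agree, then
$$W_2^2(\mu_\delta,\nu_\delta)\le C\delta^{-4}\operatorname{tr}(Q)\,e^{-c\delta^5k}.$$
If the assumption holds for every $S$, then also
$$W_2^2(\mu,\nu)\le C\operatorname{tr}(Q)\Big(\frac{\log k}k\Big)^{1/5}.$$

*Proof.* Integrating the $k$-point functions against $e_{i_1}\otimes\dots\otimes e_{i_j}$ shows that the left side of (3.7) vanishes at every level. Apply (3.9), use $\operatorname{tr}\Gamma^2\le\operatorname{tr}Q$, and let $n\to\infty$. Since $X_\delta^n\to X_\delta$ in $L^2$, the first bound follows.

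Next, $e^{\delta/2}X_\delta$ is $X_0$ plus an independent $\mathcal N(0,Q/S)$ vector. Hence
$$W_2(\mu,\nu)\le2\sqrt{\operatorname{tr}(Q)/S}+2W_2(\mu_\delta,\nu_\delta).\tag{3.11}$$
For large $k$, choose $S=(k/(C\log k))^{1/5}$. For bounded $k$, the claim holds because the means agree and both covariances are at most $\ell_0Q$. ∎

In the pixel case, this is a statement about marginals. Two $\alpha$-strongly log-concave laws on $\mathbb R^n$ with the same $k$-dimensional coordinate marginals are at squared Euclidean $W_2$-distance at most $C_\alpha n(\log k/k)^{1/5}$. After smoothing by a fixed Gaussian, their total variation distance is at most $C\sqrt n\,e^{-ck}$.

## 4 Multilevel Learning Approaches

We now learn a model at resolution $n$ from $N$ independent $k$-pixel samples. Assume that $\mathbb E\exp(\|X_0\|^2/M^2)\le2$ for a known $M$, and set
$$\beta=n+M^2\max_{i\le n}\frac{\|e_i\|_\infty^2}{\lambda_i}.$$
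Then $|\mathbb EV|\le\beta$. In the pixel case, $\beta=n+M^2n^2$.

From one sample, form the vectors
$$v_a=\big(\lambda_i^{-1/2}X_0(u_a)e_i(u_a)\big)_{i\le n},\qquad a=1,\dots,k .$$
Given $X_0$, they are independent, with mean $V$ and second moment at most $\beta^2\|X_0\|^2/M^2$. So $v_1\otimes\dots\otimes v_j$ has mean $\mathbb EV^{\otimes j}$ and second moment at most $2\,j!\,\beta^{2j}$. Let $\widehat T_j$ be its average over the $N$ samples. Chebyshev's inequality gives
$$\mathbb P\Big(\max_{j\le k}\big|\widehat T_j-\mathbb EV^{\otimes j}\big|>\eta\Big)\le\frac{2k\,k!\,\beta^{2k}}{N\eta^2}.\tag{4.1}$$

### 4.1 Learning at the optimal training resolution

**Theorem 4.1 (Generalization across resolutions).** Let $\mu^n$ satisfy Assumption 2.1, and let $\varepsilon\in(0,\frac12]$. There is an estimator $\nu$, based on $N=\lceil(Ck\beta/\delta)^{6k}/\varepsilon\rceil$ samples of $k$ pixels each, for which the following hold with probability at least $1-\varepsilon$.

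(i) If $k\ge C\delta^{-5}\log\frac1{\delta\varepsilon}$, then $W_2(\mu^n_\delta,\nu_\delta)\le\varepsilon\sqrt{\operatorname{tr}Q}$.

(ii) If $k\ge C\delta^{-5}\log\frac n{\delta\varepsilon}$, then $\mathrm{TV}(\mu^n_\delta,\nu_\delta)\le\varepsilon$.

For (ii), it suffices that $\mu^n\in\mathcal C(L,S,\mathrm{Id})$.

*Proof.* Let $\eta=\Lambda^{-2k}/3$, with $\Lambda$ as in Theorem 3.5. Fix a sequence in $\mathcal C(L,S,\Gamma)$ whose moments up to degree $k$ are dense among those of the class. Let $\nu$ be its first member whose moment tensors are within $2\eta$ of $\widehat T_1,\dots,\widehat T_k$. If there is none, take the standard Gaussian.

By (4.1), with probability at least $1-\varepsilon$, all $\widehat T_j$ are within $\eta$ of the true moments. Then such a member exists and satisfies (3.7). Now apply (3.9) and Pinsker's inequality. For the last claim, use the same construction with $\Gamma=\mathrm{Id}$. ∎

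The training resolution in (i) does not depend on $n$. For the infinite-dimensional target, (i) gives
$$W_2(\mu_\delta,\nu_\delta)\le\varepsilon\sqrt{\operatorname{tr}Q}+\big(\mathbb E\|X_0-X_0^n\|^2+\operatorname{tr}(Q-Q_n)\big)^{1/2},$$
and the last term can be made arbitrarily small without observing more pixels per image. Suppose that this term decays polynomially in $n$ and that $\beta$ grows polynomially. Then, for fixed $\delta$, accuracy $\varepsilon$ in $H$ is reached with $O(\log(1/\varepsilon))$ pixels per image and $\exp(O(\log^2(1/\varepsilon)))$ images.

If Assumption 2.1 holds for all $S$, early stopping can be removed. Taking $\delta=\varepsilon^2$ in (3.11) shows that $O(\varepsilon^{-10}\log(1/\varepsilon))$ pixels suffice for the data law itself, again for every $n$.

### 4.2 Score matching at the coarse level

The estimator of Theorem 4.1 comes with no bound on its running time. For an algorithm, we use polynomial denoisers. Their denoising loss depends on the data only through finitely many moments. The following approximation result is proved in Appendix A.

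**Proposition 4.2 (Polynomial denoisers).** Let the law of $V$ be in $\mathcal C(L,S,\mathrm{Id})$. For every $T\in(0,S]$ and every integer $r\ge1$, there is a polynomial map $P$ of degree at most $CS^2r^3$ with
$$\mathbb E|m(T,Y_T)-P(Y_T)|^2\le Cn\,4^{-r}.$$

Given maps $P_j$ and a grid $s_j=jh$ on $[0,S]$, the sampler is the Euler–Maruyama scheme
$$\widehat Y_0=0,\qquad\widehat Y_{j+1}=\widehat Y_j+hP_j(\widehat Y_j)+\sqrt h\,\xi_j,$$
with independent $\xi_j\sim\mathcal N(0,\mathrm{Id})$. Its output is $\widehat Y_{S/h}/\sqrt{S(1+S)}$.

**Theorem 4.3 (Training on few pixels).** Let $\mu^n\in\mathcal C(L,S,\mathrm{Id})$ and $\varepsilon\in(0,\frac12]$, and let constants depend on $L$ and $\delta$. There is an algorithm that uses samples of $k\le C\log^3(n/\varepsilon)$ pixels, and at most $(\beta/\varepsilon)^{Ck}$ samples, arithmetic operations and evaluations of the $e_i$. With probability at least $1-\varepsilon$, it returns polynomials $P_j$ with
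$$\mathbb E|P_j(Y_{s_j})-m(s_j,Y_{s_j})|^2\le\varepsilon^2/S\qquad\text{for all }j.\tag{4.2}$$
The resulting sampler takes at most $Cn/\varepsilon^2$ steps, and its output law is within total variation distance $\varepsilon$ of $\mu^n_\delta$.

*Proof.* 1. Let $h$ be the largest number at most $\varepsilon^2/(n\ell_0^2S)$ for which $S/h$ is an integer. By Proposition 4.2, there is a degree $1\le D\le C\log^3(n/\varepsilon)$ for which every denoiser has squared approximation error at most $\varepsilon^2/(4S)$. Put $k=2D$ and $P_0=\widehat T_1$.

Fix $j\ge1$ and $s=s_j$. Let $\phi$ be the vector of monomials of degree at most $D$. The denoising loss $\mathbb E|V-\Theta\phi(Y_s)|^2$ is minimized by
$$\Theta=bG^{-1},\qquad G=\mathbb E\,\phi(Y_s)\phi(Y_s)^\top,\qquad b=\mathbb E\,V\phi(Y_s)^\top,$$
and $\Theta\phi$ is the best polynomial approximation of $m(s,\cdot)$. Since $Y_s=sV+W_s$, each entry of $G$ and $b$ is an explicit linear combination of moments of $V$ of degree at most $k$. The algorithm replaces these moments by the entries of the $\widehat T_i$ and returns $P_j=\widehat b\,\widehat G^{-1}\phi$.

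2. Let $\Xi=(\beta/\varepsilon)^{CD}$ with $C$ large. Then $\Xi$ bounds the length of $\phi$, the norms of $G$ and $b$, and the norm of the linear map from moments to $(G,b)$.

It also bounds $\|G^{-1}\|_{\rm op}$. To see this, let $p$ be a polynomial of degree at most $D$, let $|x|\le C\beta$, and set $\tilde p(z)=p(sx+\sqrt s\,z)$. Expand $\tilde p$ in Hermite polynomials and substitute $z=(y-sx)/\sqrt s$. As $h\le s\le S$, this bounds the coefficient norm of $p$ by $(\beta/\varepsilon)^{CD}\|\tilde p\|_{L^2(\gamma)}$. Now $|V|\le C\beta$ with probability at least $\frac12$, and conditioning on $V$ proves the claim.

Consequently, a moment accuracy $\eta=\Xi^{-C}$, with a sufficiently large constant, gives $\mathbb E|P_j-\Theta\phi|^2\le\varepsilon^2/(4S)$ for all $j\ge1$ at once. This implies (4.2), which for $j=0$ is immediate. The sample size follows from (4.1), and the computation is polynomial in $N$ and $\Xi$.

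3. Write $j(s)=\lfloor s/h\rfloor$. By (2.2), the grid values of $Y$ are obtained by running the sampler with the increments of
$$B+\int_0^\cdot\big(m(s,Y_s)-P_{j(s)}(Y_{s_{j(s)}})\big)\,ds$$
as its noise. For an adapted drift $v$, the law of $B+\int v$ has relative entropy at most $\frac12\mathbb E\int|v|^2$ with respect to Wiener measure [23].

By (2.4), $dm(s,Y_s)=\Sigma\,dB_s$. So the denoiser changes within one step by at most $n\ell_0^2h$ in mean square. The relative entropy of $\mu^n_\delta$ with respect to the output law is thus at most $S(n\ell_0^2h+\varepsilon^2/S)\le2\varepsilon^2$. Pinsker's inequality concludes the proof. ∎

## 5 Lower Bounds

We work in the pixel case. Let $\mathcal G$ be the set of $\frac12$-strongly log-concave laws on $\mathbb R^n$ whose coordinates are standard normal. Its members satisfy our assumptions with $L=1$, $M=2$ and every $S$. A *learner* is any randomized map from $N$ samples of $k$ pixels to a law on $\mathbb R^n$, viewed as an estimate of $\mu_\delta$.

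**Theorem 5.1 (Optimality).** Let $\delta\in(0,\frac12]$.

(i) If $n>k\ge1$, then for no $N$ does a learner achieve $W_2$-error below $\frac12e^{-4(k+1)}$ with probability at least $\frac23$ for all $\mu\in\mathcal G$.

(ii) Let $n$ be large and $r=\lfloor\frac1{12}\log n\rfloor$. If a learner achieves total variation error at most $\frac13$ with probability at least $\frac23$ for all $\mu\in\mathcal G$, then
$$k\ge r\qquad\text{and}\qquad N\ge\frac1{3n}\Big(\frac nk\Big)^r .$$

In particular, $N\ge\exp(c\log^2n)$ whenever $k\le\sqrt n$. This matches Theorem 4.1(ii) up to the constant in the exponent.

*Proof.* 1. For $2\le r\le n$, let $g(x)=\prod_{i\le r}\sin x_i$. Consider the probability density $\gamma(x)\big(1+g(x)/(4r)\big)$ on $\mathbb R^r$. Since $|g|\le1$ and $\|\nabla^2g\|_{\rm op}\le r$, it is $\frac12$-strongly log-concave. Since the sine is odd, all its proper coordinate marginals are standard Gaussian.

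Let $\mu$ consist of $b=\lfloor n/r\rfloor\ge n/(2r)$ independent blocks with this density, and independent standard normal remaining pixels. Let $\nu=\mathcal N(0,\mathrm{Id})$. Both laws lie in $\mathcal G$.

Given the pixel positions, a sample has the same law under $\mu$ and $\nu$ unless the positions cover a whole block. This is impossible if $k<r$, and in general it has probability at most $n(k/n)^r$.

2. Let $\bar g$ be the average of $g$ over the blocks. It has mean zero under $\nu_\delta$. Standard normal variables $\zeta,\zeta'$ with correlation $\rho=e^{-\delta/2}$ satisfy $\mathbb E\sin\zeta\sin\zeta'=e^{-1}\sinh\rho\ge\frac14$. So the mean of $\bar g$ under $\mu_\delta$ is at least $4^{-r}/(4r)\ge e^{-3r}$.

The variance of $\bar g$ is at most $1/b$ under both laws. Its Lipschitz constant in the norm of $H$ is at most $\sqrt{nr/b}\le\sqrt2\,r$. Kantorovich duality and Chebyshev's inequality give
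$$W_2(\mu_\delta,\nu_\delta)\ge e^{-4r},\qquad \mathrm{TV}(\mu_\delta,\nu_\delta)\ge1-8e^{6r}/b .$$

3. For (i), take $r=k+1$. The data then have the same law under $\mu$ and $\nu$, and no output is accurate for both. For (ii), the stated $r$ gives $\mathrm{TV}(\mu_\delta,\nu_\delta)>\frac23$ for large $n$, so again no output is accurate for both. The two data laws must then be at total variation distance at least $\frac13$. By step 1, this requires $k\ge r$ and $Nn(k/n)^r\ge\frac13$. ∎

## 6 Discussion and Future Work

Under a Lipschitz condition on the score, a diffusion model can be learned at an exponentially lower resolution than the one at which it generates. The trace class condition on the noise is what makes the Wasserstein bound independent of the resolution. Section 2.3 shows that the choice of downsampling matters, since no fixed projection admits such a guarantee.

The results have several limitations. The optimal $O(\log n)$ pixels are achieved by an estimator without a running time bound, while our algorithm needs $O(\log^3n)$. The powers of $\delta$ are not optimized, and the constants grow at least exponentially in $L$. In particular, the bounds are weak for data with widely separated modes. Finally, the number of training images is superpolynomial in $n$. By Theorem 5.1, reducing it requires more structure or larger observations. A natural next question is whether contiguous patches give polynomial sample sizes for data with decaying spatial correlations.

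## Appendix A: Complete Proofs

This appendix proves Proposition 4.2. Throughout, the law of $V$ is in $\mathcal C(L,S,\mathrm{Id})$ and $T\in(0,S]$.

### A.1 Functions orthogonal to polynomials

**Lemma A.1.** Let $g(Y_T)$ have unit $L^2$ norm and be orthogonal to all polynomials in $Y_T$ of degree at most $D$. Then
$$\mathcal E(s):=\mathbb E\big|\mathbb E[g(Y_T)\mid\mathcal F_s]\big|^2\le(s/T)^{(D+1)/K(S)},\qquad 0<s<T .$$

*Proof.* The function $u(s,y)=\mathbb E[g(Y_T)\mid Y_s=y]$ is smooth and solves $\mathcal Du=0$. By (2.3), its first two derivatives are conditional covariances of $g$ with centered polynomials of degree one and two in $Y_T$. The conditional laws are sub-Gaussian uniformly in $y$. So, locally uniformly in $s<T$, the squares of these derivatives are bounded by a multiple of $\mathbb E[g^2\mid\mathcal F_s]$.

Lemma 3.1 therefore applies with $a=0$. It shows that $\mathcal E$ is nondecreasing, and that wherever $\mathcal E>0$, we have $s(\log\mathcal E)'=F$ and $KF$ is nondecreasing.

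Given $Y_T$, the vector $Y_s$ is Gaussian with mean $(s/T)Y_T$ and covariance $s(1-s/T)\mathrm{Id}$. Apply Lemma 3.4 to the centered law of $Y_T$, with $\sigma$ equal to $g$ times this law and $\rho=s/(T(T-s))$. The terms with $j\le D$ vanish, so $\mathcal E(s)=O(s^{D+1})$ as $s\to0$.

If $\mathcal E(s_1)>0$, then monotonicity of $KF$ gives $\mathcal E(s)\ge\mathcal E(s_1)(s/s_1)^{K(s_1)F(s_1)}$ for $s<s_1$. Comparing the two bounds yields $F(s_1)\ge(D+1)/K(S)$. Integrate $s(\log\mathcal E)'=F$ up to $T$ and use $\mathcal E\le1$. ∎

### A.2 Derivatives of the denoiser

Let $\pi$ be a law on $\mathbb R^n$ with Poincaré constant at most $\kappa$. Its Appell tensors are
$$\mathcal A_j(x)=\nabla_\vartheta^j\Big[e^{\langle\vartheta,x\rangle}\Big/\int e^{\langle\vartheta,x'\rangle}d\pi(x')\Big]_{\vartheta=0}.$$
We have $\mathcal A_0=1$ and $\mathbb E_\pi\mathcal A_j=0$ for $j\ge1$. For a symmetric tensor $c$ with slices $c_i$, we have $\partial_i\langle c,\mathcal A_j\rangle=j\langle c_i,\mathcal A_{j-1}\rangle$. Induction with the Poincaré inequality gives
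$$\|\langle c,\mathcal A_j\rangle\|_{L^2(\pi)}\le j!\,\kappa^{j/2}|c| .\tag{A.1}$$

For $\tau\le1/(2\ell_0)$, the density (2.3) is $\frac1{2\tau}$-strongly log-concave. By the Brascamp–Lieb inequality, its Poincaré constant is at most $2\tau$.

Take $\tau=1/(2\ell_0)$, let $\pi$ be this law, and let $v$ be a unit vector. The $j$-th derivative of $\mathbb E_\pi\langle v,x\rangle$ with respect to the parameter $y/\tau$ is $\mathbb E_\pi[\langle v,x-\mathbb E_\pi x\rangle\mathcal A_j]$. By (A.1), its norm is at most $j!\,(2\tau)^{(j+1)/2}$. Since $\mathbb E_\pi x=y+\tau m$, we obtain
$$|\nabla^j\langle v,m(T,\cdot)\rangle|\le j!\,R^{(j+1)/2},\qquad R=4\ell_0,\tag{A.2}$$
for $j\ge2$. For $j=1$, this follows from $\Sigma\preceq\ell_0\mathrm{Id}$.

### A.3 Proof of Proposition 4.2

Fix a unit vector $v$, and let $f=\langle v,m(T,\cdot)\rangle$. Set
$$h=\min\Big\{T,\frac1{16Rr^2}\Big\},\qquad t=T-h,\qquad t'=T-h/2 .$$

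1. Condition on $Y_t$. The increments $U=Y_T-Y_t$ and $U'=Y_{t'}-Y_t$ have Poincaré constants at most $2h$ and $h$. Let $\mathcal A_j$ and $\mathcal A_j'$ be their Appell tensors, and let $c^{(j)}=\mathbb E[\nabla^jf(Y_T)\mid Y_t]/j!$. Consider the remainder
$$\mathcal R=f(Y_t+U)-\sum_{j<r}\langle c^{(j)},\mathcal A_j(U)\rangle .$$
Its derivatives in $U$ of orders $0,\dots,r-1$ have conditional mean zero. Applying the Poincaré inequality $r$ times and then (A.2), we get
$$\|\mathcal R\|_{L^2}\le(2h)^{r/2}\,r!\,R^{(r+1)/2}\le\sqrt R\,2^{-r}.$$

2. Given $(Y_t,Y_T)$, the increment $U'$ is $U/2$ plus an independent centered Gaussian. Comparing generating functions gives $\mathbb E[\mathcal A_j'(U')\mid Y_t,Y_T]=2^{-j}\mathcal A_j(U)$. Define the $\mathcal F_{t'}$-measurable variable
$$\psi=c^{(0)}-\mathbb Ef(Y_T)+\sum_{1\le j<r}2^j\langle c^{(j)},\mathcal A_j'(U')\rangle .$$
Then
$$f(Y_T)=\mathbb Ef(Y_T)+\mathbb E[\psi\mid Y_t,Y_T]+\mathcal R .$$
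The variance of $c^{(0)}=\mathbb E[\langle v,V\rangle\mid Y_t]$ is at most $\ell_0$. With (A.1) and (A.2), this gives
$$\|\psi\|_{L^2}\le\sqrt R+\sqrt R\sum_{j\ge1}\big(2r\sqrt{hR}\big)^j\le2\sqrt R .$$

3. Let $D=\lceil64RSK(S)r^3\rceil\le CS^2r^3$, and let $g$ be as in Lemma A.1. Since $h/T\ge1/(16RSr^2)$, that lemma gives
$$\mathcal E(t')\le\exp\Big(-\frac{(D+1)h}{2TK(S)}\Big)\le e^{-2r}.$$
Therefore
$$|\mathbb E[g(Y_T)f(Y_T)]|\le\sqrt{\mathcal E(t')}\,\|\psi\|_{L^2}+\|\mathcal R\|_{L^2}\le3\sqrt R\,2^{-r}.$$
By duality, $f(Y_T)$ is within $3\sqrt R\,2^{-r}$ in $L^2$ of a polynomial in $Y_T$ of degree at most $D$. Applying this to the $n$ coordinate vectors $v$ proves the proposition. ∎
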